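# Denoising capacity of signal priors in weak generalized gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyvärinen showed that in weak gaussian noise, maximum a posteriori (MAP) denoising works best with a prior that matches the score function of the signal. The reduction in error is then proportional to the Fisher information $J$. Here, we determine how much of this reduction remains available in weak generalized gaussian noise of exponent $\alpha\ge1$. The signal may have any positive, continuously differentiable density with $J<\infty$. The prior may be any bounded upper semicontinuous function, chosen anew at each noise level, and ties are broken by a fixed order. We first obtain an exact formula for the best attainable reduction. In Laplace noise it lies between $3J/8$ and $3J/4$. Both constants are sharp already in two dimensions, and the optimum is approached by sawtooth priors. Next, we find the exact worst-case fraction of $J$, over all dimensions and signals, for every $\alpha\ne2$. It tends to zero as $\alpha\to2$, even for gaussian signals. Finally, we give sharp bounds for positive continuous priors that do not depend on the noise level.

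## 1 Introduction

### 1.1 Priors for signal restoration

Suppose that a signal $s\in\mathbb R^n$ with density $p$ is observed in white noise of variance $\sigma^2$, and is restored by MAP estimation with a prior $q$. Hyvärinen (2006) proposed to judge $q$ by the error of the restored signal. For gaussian noise and smooth densities, his Theorem 5 states that

$$E\|\hat s-s\|^2=n\sigma^2-\sigma^4J+\sigma^4E\|\nabla\log q(s)-\psi(s)\|^2+o(\sigma^4),\tag{1}$$

where $\psi=\nabla\log p$ and $J=E\|\psi(s)\|^2$. He drew two conclusions. The prior should be fitted by score matching (Hyvärinen, 2005), and $J$ measures the structure in the signal that a denoiser can use.

The role of $J$ is not peculiar to gaussian noise. For every noise considered below, the posterior mean has error $n\sigma^2-\sigma^4J+o(\sigma^4)$. One may therefore hope that (1) extends to these noises once the prior is suitably modified.

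### 1.2 MAP estimate vs. posterior mean

Earlier work gives some support to this hope. In gaussian noise, every posterior mean is the MAP estimate for another prior (Gribonval, 2011), although that prior generally has to change with the noise level (Liu, 2026). Gribonval and Nikolova (2021) extended the representation to scalar log-concave noise. Their data term remains quadratic, so it is no longer the log-likelihood, and they raise the question of other data terms.

For smooth models and priors, Okudo and Yano (2023) give a differential equation under which a MAP estimate and a posterior mean agree asymptotically. They note that in several dimensions it is subject to an integrability condition. For non-smooth data terms, minimizers are known to reproduce the data exactly in many cases (Nikolova, 2002; Chan and Esedoglu, 2005).

These results do not say how well the *best* prior performs in non-gaussian noise when the posterior mean cannot be matched.

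### 1.3 Limits of what a prior can achieve

We answer this question for weak generalized gaussian noise. The optimization includes rough and discrete priors, and priors chosen with knowledge of $p$ and $\sigma$. The resulting lower bounds on the error therefore hold however the prior is learned. Each is matched by a construction.

The proofs borrow several tools. These are the Stein kernel (Stein, 1986), the envelope identity of optimal transport (Gangbo and McCann, 1996), and the use of fine oscillations in variational problems (Dacorogna, 2008). The two-dimensional example adapts the staircase laminates of Faraco (2003), in the form that Colombo and Tione (2022) used for the $p$-Laplace equation.

## 2 Definition of denoising capacity

### 2.1 Data model

The following assumptions hold throughout.

1. The signal $s$ has a positive, continuously differentiable density $p$ on $\mathbb R^n$, with $J<\infty$.

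2. We observe $x=s+\sigma z$, where $z$ is independent of $s$. Its components are independent, with density $k(t)\propto\exp(-\lambda|t|^\alpha/\alpha)$. Here $\alpha\ge1$, and $\lambda$ is chosen to give unit variance. Laplace noise has $\alpha=1$ and gaussian noise has $\alpha=2$.

3. A *prior* is a bounded, upper semicontinuous function $q\ge0$ that is not identically zero. It need not be normalized.

4. The estimate $\hat s(x)$ is the lexicographically first maximizer of $q(u)\prod_ik((x_i-u_i)/\sigma)$.

For $\alpha>1$, ties have probability zero by (5) below. For $\alpha=1$, some convention is needed. A prior can make the posterior flat on a whole region, and a rule depending freely on $x$ could then hide a different estimator in the choice of maximizer. Our constructions work with any rule.

Define the *gain* of a prior and the *denoising capacity* of the signal by

$$\Gamma_\sigma(q)=\frac{n\sigma^2-E\|\hat s-s\|^2}{\sigma^4},\qquad C_\alpha(p)=\lim_{\sigma\to0}\,\sup_q\Gamma_\sigma(q).$$

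The flat prior gives $\hat s=x$ and has gain zero.

### 2.2 Analysis of the gain

We write $\varepsilon=\sigma^2$, $\beta=\alpha-1$ and $[t]^r=\operatorname{sgn}(t)|t|^r$. The last operation acts componentwise on vectors. Expectations of functions on $\mathbb R^n$ are taken with respect to $p$. Define the *displacement*

$$D(x)=(\hat s(x)-x)/\varepsilon .$$

The gain measures how well the displacement matches the score function, as we prove in Appendix A.

**Lemma 1** *The gain of the posterior mean tends to $J$. Further, consider any estimators along a sequence $\sigma\to0$.*

*(a) If their displacements are uniformly bounded, then $\Gamma_\sigma=J-E\|D-\psi\|^2+o(1)$.*

*(b) If their gains are bounded below, then for every compact $K$ the integrals $\int_K\|D\|^2$ are bounded, and*

$$\Gamma_\sigma\le J-\int_Kp\,\|D-\psi\|^2+o(1).\tag{2}$$

Not every displacement comes from a prior. Introduce the *penalty* $f=-(\sigma^\alpha/\lambda)\log q$. Then $\hat s(x)$ attains the minimum in

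$$U(x)=\min_u\Big\{\frac1\alpha\sum_i|u_i-x_i|^\alpha+f(u)\Big\}.\tag{3}$$

Since $f$ is bounded below, the minimizers are locally bounded in $x$, so $U$ is locally Lipschitz. If we freeze $u=\hat s(x)$, the expression in braces touches $U$ from above at $x$. Hence the function

$$w_\sigma=-\varepsilon^{-\beta}U\tag{4}$$

satisfies, almost everywhere,

$$\nabla w_\sigma=[D]^\beta\qquad(\alpha>1),\tag{5}$$

$$|\partial_iw_\sigma|\le1,\quad\text{and}\quad\partial_iw_\sigma=\operatorname{sgn}D_i\ \text{ where }D_i\neq0\qquad(\alpha=1).\tag{6}$$

Thus $[D]^\beta$ must be a gradient, whereas we want $D$ to be close to the gradient $\psi$. In gaussian noise the two requirements agree.

## 3 Exact value of the capacity

### 3.1 General formula

Our main result is proven in Appendix C.

**Theorem 1** *The limit $C_\alpha(p)$ exists. For Laplace noise,*

$$C_1(p)=\frac38(J+W),\qquad W=\sup_w\sum_iE\{\psi_i|\psi_i|\,\partial_iw\},\tag{7}$$

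*where $w$ ranges over Lipschitz functions with $|\partial_iw|\le1$ for all $i$. For $\alpha>1$,*

$$C_\alpha(p)=J-L_\alpha,\qquad L_\alpha=\inf_{w\in C_c^\infty}E\big\|\psi-[\nabla w]^{1/\beta}\big\|^2.\tag{8}$$

Since $0\le W\le J$, no prior obtains more than three quarters of $J$ in weak Laplace noise. The best values are reached for signals with independent components.

**Corollary 1** *If the components of $s$ are independent, then $C_1=\frac34J$, and $C_\alpha=J$ for $\alpha>1$. Conversely, let $p$ be real analytic, $1<\alpha\le3$ and $\alpha\ne2$. Then $C_\alpha=J$ only if the components are independent.*

### 3.2 Interpretation for Laplace noise

Formula (7) splits the structure of the signal into three parts:

$$J=\underbrace{C_1}_{\text{usable}}+\underbrace{\tfrac14J}_{\text{lost to rounding}}+\underbrace{\tfrac38(J-W)}_{\text{lost to dependence}}.$$

The first loss arises because the MAP estimate cannot translate an interval. If it moves a point, it sends every point on the way to the same destination. The best it can do is to round in the direction of the score, with step $\frac32\sigma^2|\psi_i|$. The second loss arises because, by (6), the rounding directions must be compatible with a gradient.

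**Example 1** *If $p$ is a decreasing function of $\|s\|$, then $w=-\sum_i|s_i|$ gives $W=J$. Thus $C_1=\frac34J$.*

**Example 2** *For a correlated bivariate gaussian signal, $C_1<\frac34J$. Indeed, the supremum in (7) is attained by weak compactness, so $W=J$ would make $\operatorname{sgn}\psi$ a gradient. But $\partial_2\operatorname{sgn}\psi_1$ and $\partial_1\operatorname{sgn}\psi_2$ are nonzero measures carried by different lines.*

### 3.3 Sawtooth priors and score matching

In Laplace noise, rounding is produced by a sawtooth log-prior with teeth of width $O(\sigma^2)$. In the direction of the score, each tooth rises slightly faster than $\lambda/\sigma$ and then falls slightly more slowly than $\lambda/\sigma$. Similar priors are useful for other exponents. Define $\kappa(1)=3/8$ and

$$\kappa(\alpha)=\sup_{0<t<1}\frac{(t^\beta-t)^2}{(1+t^\beta)(t^\beta+t^2)}\qquad(\alpha>1).\tag{9}$$

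Appendix B gives the following construction. The perturbation $r$ in its statement will be needed in Section 5.

**Lemma 2** *Let $\alpha\ne2$. Let $a$ be a vector field that is constant on each of finitely many disjoint open simplices and zero elsewhere.*

- *If $\alpha>1$, put $w=0$ and $\gamma_i=\kappa(\alpha)$.*
- *If $\alpha=1$, let $w$ be a compactly supported Lipschitz function, affine on each simplex, with $\max_i\|\partial_iw\|_\infty<1$. Put $\gamma_i=\frac38(1+\operatorname{sgn}(a_i)\partial_iw)$.*

*For every $\eta>0$ there are $\delta>0$ and compactly supported Lipschitz functions $f_\varepsilon$, with $\|f_\varepsilon+w\|_\infty=O(\varepsilon^\alpha)$, that have the following property. Suppose that $\sigma\le\delta$, and that $r$ is continuous, bounded below, and satisfies*

$$|r(u)-r(x)|\le\delta\varepsilon^\alpha(1+\|u-x\|/\varepsilon)\quad\text{for all }u,x.\tag{10}$$

*Then the displacement for the penalty $f_\varepsilon+r$ is bounded uniformly in $\sigma$ and $r$, and its gain is at least*

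$$\sum_iE\{\gamma_i(2a_i\psi_i-a_i^2)\}-\eta.\tag{11}$$

When $w=0$, the sum in (11) equals $\kappa(\alpha)(J-E\|\psi-a\|^2)$. So the score matching distance is the right criterion for fitting $a$ in this construction. The fitted score is then used to set the size and orientation of the teeth.

## 4 Worst-case signals

Lemma 2 shows that a fraction $\kappa(\alpha)$ of the structure can always be used. In Appendix D we prove that no larger fraction can be guaranteed.

**Theorem 2** *For every $\alpha\ge1$ with $\alpha\ne2$,*

$$\inf_{n,\,p}\frac{C_\alpha(p)}{J}=\kappa(\alpha).$$

*The infimum is unchanged if $p$ is restricted to gaussian densities.*

The values of this infimum, with the gaussian case added from (8), are as follows.

| Exponent | Worst-case usable fraction of $J$ |
|---|---|
| $\alpha=1$ | $3/8$ |
| $1<\alpha<3$, $\alpha\ne2$ | given by (9), strictly between $0$ and $1$ |
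| $\alpha=2$ | $1$ |
| $\alpha=3$ | $1/2$ |
| $\alpha>3$ | $1$ |

Consider what happens near the gaussian case. Let $d=|\alpha-2|<1$. Since $|t^\beta-t|\le d\,t^{\min(\beta,1)}|\log t|$, the ratio in (9) is at most $d^2t^{1-d}\log^2t$. Maximizing over $t$ gives

$$\kappa(\alpha)\le\Big(\frac{2d}{e(1-d)}\Big)^2.$$

Thus the worst-case fraction tends to zero as $\alpha\to2$, although it equals one at $\alpha=2$.

**Example 3** *For $\alpha=1.9$, and also for $\alpha=2.1$, there is a gaussian signal whose denoising capacity is less than $0.7$ per cent of $J$. The posterior mean obtains all of $J$.*

Here the limit $\sigma\to0$ is taken first, and the signals have high dimension. For Laplace noise, two dimensions suffice if non-gaussian signals are allowed (Appendix E).

**Theorem 3** *For $n=1$, every signal has $C_1=\frac34J$. For $n=2$, the infimum of $C_1/J$ over smooth positive densities is $3/8$.*

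## 5 Case of a fixed prior

In the setting of Hyvärinen (2006), the prior is learned once from clean signals and does not depend on $\sigma$. The following theorem, proven in Appendix F, gives the limits of this approach.

**Theorem 4** *Consider positive continuous priors $q$ that do not depend on $\sigma$.*

*(a) If $1\le\alpha<2$, then $\limsup_{\sigma\to0}\Gamma_\sigma(q)\le\kappa(\alpha)J$. For every $p$, equality holds for some such $q$ that is a probability density.*

*(b) If $1\le\alpha<2$ and $\log q$ is locally Hölder continuous with exponent greater than $\alpha/2$, then $\limsup_{\sigma\to0}\Gamma_\sigma(q)\le0$.*

*(c) If $\alpha>2$ and $q$ is not constant, then $\Gamma_\sigma(q)\to-\infty$.*

In particular, suppose that $p$ is bounded and is itself used as the prior. It gives no improvement of order $\sigma^4$ when $\alpha<2$. When $\alpha>2$, it is worse than the flat prior for all small $\sigma$. For $\alpha<2$ a fixed prior can help at this order, but only if it is rough.

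## 6 Conclusion

We have computed how much of the Fisher information MAP estimation can turn into noise reduction in weak generalized gaussian noise. The full amount is available for every signal exactly when $\alpha=2$ or $\alpha>3$. For the other exponents $\alpha\ge1$, the worst-case fraction is $\kappa(\alpha)$, whatever method is used to choose the prior.

The results concern the coefficient of $\sigma^4$, and we do not estimate how small $\sigma$ must be. They depend on the shape of the noise density at its mode, and make no claim about other noise families. Equality in Theorem 4(a) is obtained along a sequence of noise levels. We have not determined the best lower limit that a fixed prior can achieve.

## A Proof of Lemma 1

Let $p_\sigma$ be the density of $x$, and put $\psi_\sigma=\varepsilon^{-1}E\{s-x\mid x\}$. Conditioning on $x$ gives

$$\Gamma_\sigma=\int p_\sigma\|\psi_\sigma\|^2-\int p_\sigma\|D-\psi_\sigma\|^2.\tag{12}$$

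We have $p_\sigma\to p$ in $L^1$. The convergence is also locally uniform, because $p$ is continuous and integrable, and the density of $\sigma z$ tends to zero uniformly outside any ball around the origin.

Define the Stein kernel $\tau$ by $\tau(t)k(t)=\int_t^\infty vk(v)\,dv$. Then $\int\tau k=1$ and $0\le\tau(t)\le\text{const}\,(1+|t|)$. Write $k(z)=\prod_jk(z_j)$. Since $\int\|\nabla p\|\le\sqrt J$, we may integrate by parts:

$$p_\sigma(x)\psi_{\sigma,i}(x)=-\frac1\sigma\int z_ik(z)p(x-\sigma z)\,dz=\int\tau(z_i)k(z)\,\partial_ip(x-\sigma z)\,dz.$$

Hence $p_\sigma\psi_{\sigma,i}\to p\psi_i$ in $L^1$. By the Cauchy–Schwarz inequality,

$$p_\sigma(x)\psi_{\sigma,i}(x)^2\le\int\tau(z_i)^2k(z)\,(p\psi_i^2)(x-\sigma z)\,dz,$$

and the right side converges in $L^1$. Apply generalized dominated convergence along subsequences that converge almost everywhere. This yields $\sqrt{p_\sigma}\,\psi_\sigma\to\sqrt p\,\psi$ in $L^2$, which proves the first assertion.

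In both (a) and (b), $\sqrt{p_\sigma}D$ is bounded in $L^2$; in (b) this follows from (12). Therefore

$$\Gamma_\sigma=J-\int\|\sqrt{p_\sigma}D-\sqrt p\,\psi\|^2+o(1).$$

Part (a) follows because $\sqrt{p_\sigma}\to\sqrt p$ in $L^2$. Part (b) follows by restricting the integral to $K$, where $p$ is bounded away from zero and $p_\sigma/p\to1$ uniformly. ∎

## B Proof of Lemma 2

**One-dimensional profiles.** Call a Lipschitz function $F$ a *profile of tilt $\xi$* if it has two properties. First, $F(t)+\xi t$ is periodic. Second, for almost every $y$, the function $|t-y|^\alpha/\alpha+F(t)$ has a unique minimizer $y+\Delta(y)$, with $\Delta$ bounded.

Then $\Delta$ is periodic. Denote its mean and mean square by $\mu_1$ and $\mu_2$. For $b\ne0$, the rescaled profile $|b|^\alpha F(t/b)$ has displacement $b\Delta(y/b)$.

Let $\alpha=1$ and $|\xi|<1$. Take a small $\nu>0$ and put $\theta=(1+\xi-\nu)/2$. In each period of length $T$, give $F$ slope $-1-\nu$ on an interval of length $\theta T$, and slope $1-\nu$ on the rest. Its mean slope is $-\xi$.

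Since $F'<1$, moving left increases the objective. To the right of $y$ we minimize $t+F(t)$. This function has slopes $-\nu$ and $2-\nu$, and its successive local minima increase. So $\Delta(y)$ is the distance to the next local minimum if that distance is less than

$$h=\theta T+\frac{\nu\theta T}{2-\nu}=\frac{1+\xi-\nu}{2-\nu}\,T,$$

and is zero if the distance exceeds $h$. Choose $T$ so that $h=3/2$. Then $\mu_1=\mu_2=\frac34h/T$, which tends to $\frac38(1+\xi)$ as $\nu\to0$.

Now let $\alpha>1$ and $0<t_0<1$. Let $F$ be periodic, with slope $-1$ on an interval of length $Tt_0^\beta$ and slope $t_0^\beta$ on an interval of length $T$. The minimizer is almost everywhere unique by (5), and $|\Delta|\le1$ because $F$ is 1-Lipschitz. At distance more than one from the corners, $\Delta$ equals $1$ on the first interval and $-t_0$ on the second.

As $T\to\infty$, therefore, $\mu_1^2/\mu_2$ tends to the ratio in (9) at $t_0$. Rescaling by $b=\mu_1/\mu_2$ makes both moments equal to $\mu_1^2/\mu_2$. We obtain profiles of tilt zero with $\mu_1=\mu_2$ arbitrarily close to $\kappa(\alpha)$.

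**Joining the profiles.** For each simplex $Q$ and each $i$ with $a_i\ne0$, take a profile as above with tilt $\operatorname{sgn}(a_i)\partial_iw$, and rescale it by $a_i$. The result $F_{Q,i}$ has tilt $\partial_iw$. Its displacement $\Delta_{Q,i}$ has mean $\mu a_i$ and mean square $\mu a_i^2$, with $\mu$ as close to $\gamma_i$ as we wish. If $a_i=0$, take $F_{Q,i}(t)=-t\,\partial_iw$, whose displacement is zero.

Let $g_{Q,i}(t)=F_{Q,i}(t)+t\,\partial_iw$, which is periodic. Choose Lipschitz cutoffs $0\le\chi_Q\le1$, supported in $Q$ and equal to one on a slightly smaller simplex $Q'$. Define

$$f_\varepsilon(u)=-w(u)+\varepsilon^\alpha\sum_Q\chi_Q(u)\sum_ig_{Q,i}(u_i/\varepsilon).$$

Comparing a minimizer in (3) with $u=x$ gives

$$c_0\|D\|^\alpha\le c_1+\delta(1+\|D\|),$$

with positive constants independent of $\varepsilon$ and the cutoffs. For $\alpha=1$ this uses $\max_i\|\partial_iw\|_\infty<1$. So, for small $\delta$, one constant $M$ bounds $\|D\|$ and all the vectors $(\Delta_{Q,i})_i$.

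Suppose that the ball of radius $M\varepsilon$ around $x$ lies in $Q'$. Put $x=\varepsilon y$ and $u=\varepsilon t$. On this ball, the objective divided by $\varepsilon^\alpha$ is

$$\sum_i\big\{|t_i-y_i|^\alpha/\alpha+F_{Q,i}(t_i)\big\},\tag{13}$$

up to an additive constant and an error of at most $\delta(1+M)$.

Consider the points of the ball $\|t-y\|\le M$ at which (13) is within $2\delta(1+M)$ of its minimum. Let $\omega_\delta(y)$ be their greatest distance from the minimizer. This function is bounded and periodic in each coordinate. By uniqueness and compactness, it tends to zero almost everywhere as $\delta\to0$. Hence $D_i(x)-\Delta_{Q,i}(x_i/\varepsilon)$ is small in $L^2(Q')$ when $\delta$ and $\varepsilon$ are small, uniformly in $r$.

At distance more than $M\varepsilon$ from all the simplices, comparison with $u=x$ gives $c_0\|D\|^\alpha\le\delta(1+M)$. The remaining points lie in a bounded set, whose measure is small when each $Q'$ is close to $Q$ and $\varepsilon$ is small.

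By Lemma 1(a), the gain is $E\{2D\cdot\psi-\|D\|^2\}+o(1)$. The error is uniform in $r$, since that lemma applies to every sequence. Averaging the periodic functions on each $Q'$ now gives (11). The choices are made in the order: profiles, cutoffs, $\delta$. ∎

## C Proofs of Theorem 1 and Corollary 1

For the upper bounds, take any sequence of priors with $\sigma\to0$ and gains bounded below. This suffices because the flat prior has gain zero.

**Upper bound for $\alpha=1$.** Suppose that $D_i(x)>0$, and move $x$ a distance $t\le\varepsilon D_i(x)$ in the positive $i$-th direction. The objective at $\hat s(x)$ decreases by $t$. At every other point it decreases by at most $t$. So the new set of minimizers contains $\hat s(x)$ and is contained in the old set. Its lexicographically first element is unchanged.

Consequently, on each line parallel to the $i$-th axis, the set $\{D_i>0\}$ is a disjoint union of intervals. On each interval, $\varepsilon D_i$ is the distance to its right endpoint. For $a>0$ and such an interval of length $\varepsilon\ell$,

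$$\int(2aD_i-D_i^2)=\varepsilon(a\ell^2-\ell^3/3)\le\tfrac34a^2\varepsilon\ell.$$

Restrict the line to a bounded segment. An interval cut on the left keeps the same form. At most one interval is cut on the right, and it contributes at most $\frac43a^3\varepsilon$. Where $D_i\le0$, the integrand is nonpositive.

By (6), the indicator of $\{D_i>0\}$ is at most $(1+\partial_iw_\sigma)/2$ almost everywhere. The case $a<0$ is symmetric. Thus, for every cube $Q$ with sides parallel to the axes and every real $a$,

$$\int_Q(2aD_i-D_i^2)\le\frac38\int_Q\big(a^2+[a]^2\partial_iw_\sigma\big)+O(\varepsilon).$$

Partition a large cube $K$ into small cubes, and replace $p$ and $\psi$ by constants on each. The resulting error tends to zero with the mesh, uniformly along the sequence, because $\int_K\|D\|^2$ is bounded. Apply (2), and let first $\sigma\to0$, then the mesh tend to zero, and then $K$ grow. We obtain

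$$\Gamma_\sigma\le\frac38\Big(J+\sum_iE\{[\psi_i]^2\partial_iw_\sigma\}\Big)+o(1)\le\frac38(J+W)+o(1).\tag{14}$$

**Attainment for $\alpha=1$.** Let $w$ be admissible in (7). Clip it between $\pm(R-\|x\|_1)_+$, mollify it, and multiply it by a constant slightly below one. Then interpolate it on a sufficiently fine regular triangulation. By dominated convergence, these steps change the sum in (7) arbitrarily little when $R$ is large. The resulting function is admissible in Lemma 2.

On a refinement of the triangulation, choose $a$ close to $\psi$ in $L^2(p)$. The sum in (11) is

$$\frac38\sum_iE\big\{2a_i\psi_i-a_i^2+(2|a_i|\psi_i-[a_i]^2)\partial_iw\big\}.$$

As $a\to\psi$, it tends to $\frac38(J+\sum_iE\{[\psi_i]^2\partial_iw\})$. This proves (7).

**Attainment for $\alpha>1$.** For $w\in C_c^\infty$, take $f=-\varepsilon^\beta w$. Stationarity in (3) gives

$$D(x)=[\nabla w(x+\varepsilon D(x))]^{1/\beta}.$$

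So $D$ is bounded and converges uniformly to $[\nabla w]^{1/\beta}$. Lemma 1(a) gives $\liminf_{\sigma\to0}\sup_q\Gamma_\sigma\ge J-L_\alpha$.

**Upper bound for $\alpha>1$.** By mollification, the infimum in (8) may be taken over compactly supported Lipschitz functions. We need the following truncation statement. Suppose that a family of locally Lipschitz functions $w$ has gradients bounded in $L^1$ on each ball. Then for every $\eta>0$ there is a compact $K$ such that every member satisfies

$$L_\alpha\le\int_Kp\,\|\psi-[\nabla w]^{1/\beta}\|^2+6\eta.\tag{15}$$

To prove this, choose a ball $B$ with $\int_{B^c}p\|\psi\|^2<\eta$, and subtract from each $w$ its mean on $B$. By the Poincaré and Markov inequalities, there is one $M$ for which $\int_{B\cap\{|w|>M\}}p\|\psi\|^2<\eta$ for all members.

Choose a Lipschitz function $\rho\ge0$ with compact support $K$, equal to $M$ on $B$, and with $\|[\nabla\rho]^{1/\beta}\|^2\le\eta$. Put $\tilde w=\max(-\rho,\min(w,\rho))$. Almost everywhere, its gradient equals $\nabla w$ on $A=K\cap\{|w|\le\rho\}$, and equals $\pm\nabla\rho$ elsewhere. When $\tilde w$ is used in (8), the complement of $A$ contributes at most $2\int_{A^c}p\|\psi\|^2+2\eta\le6\eta$. This proves (15).

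If $\alpha\le3$, then $|\partial_iw_\sigma|=|D_i|^\beta\le1+D_i^2$. By Lemma 1(b), we may apply (15) to $w_\sigma$. Together with (2) and (5), this gives $\limsup\Gamma_\sigma\le J-L_\alpha$.

If $\alpha>3$, then $\kappa(\alpha)=1$. Indeed, the ratio in (9) is at most one by the Cauchy–Schwarz inequality, and it tends to one as $t\to0$. Lemma 2 with $r=0$, together with Lemma 1(a), then makes $E\|D-\psi\|^2$ arbitrarily small. The corresponding $w_\sigma$ is Lipschitz with compact support, so $L_\alpha=0$ by (5). The required upper bound is now $\limsup\Gamma_\sigma\le J$, which follows from (2). ∎

**The corollary.** For independent components, $\psi_i$ depends only on $s_i$. Put $w=\sum_i\int_0^{s_i}[\psi_i(t)]^\beta dt$, with $[t]^0=\operatorname{sgn}t$. This gives $W=J$ when $\alpha=1$, and $L_\alpha=0$ by (15) when $\alpha>1$. In the same way, $w=\log p$ gives $L_2=0$ for every signal.

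Conversely, suppose that $L_\alpha=0$, with $0<\beta\le2$ and $\beta\ne1$. Then $[\psi]^\beta$ is a limit of gradients in $L^1_{\rm loc}$, so it is curl-free. Where $\psi_i\psi_j\ne0$, this means

$$(|\psi_i|^{\beta-1}-|\psi_j|^{\beta-1})\,\partial_i\partial_j\log p=0.$$

For $i\neq j$, the analytic function $\psi_i\psi_j(\psi_i-\psi_j)(\psi_i+\psi_j)\,\partial_i\partial_j\log p$ thus vanishes identically. None of its first four factors can do so, since a density cannot be constant along a fixed direction. Hence all mixed derivatives of $\log p$ vanish, and $p$ factorizes. ∎

## D Proof of Theorem 2

Lemma 2, with $w=0$ and $a\to\psi$, gives $C_\alpha\ge\kappa J$, where $\kappa=\kappa(\alpha)$. This settles $\alpha>3$. For the remaining exponents we construct gaussian signals that nearly attain equality.

**A dual bound.** For real $a,b$, define

$$H(a,b)=\begin{cases}\frac38\big(a^2+|[a]^2-b|\big),&\alpha=1,\\[2pt] \sup_d\{2ad-d^2-b[d]^\beta\},&1<\alpha\le3.\end{cases}$$

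Let $m$ be a vector field such that $pm$ is smooth, compactly supported and divergence-free. Then $E\{m\cdot\nabla w\}=0$ for every Lipschitz $w$. Theorem 1 therefore gives

$$C_\alpha\le\sum_iE\,H(\psi_i,m_i).\tag{16}$$

Put $I=\mathbb R$ if $\alpha<3$, and $I=(-1,1)$ if $\alpha=3$. The function $H$ is finite and continuous on $\mathbb R\times I$; for $\alpha>1$, continuity follows from convexity. For $b$ in a compact subset of $I$, we have $0\le H(a,b)\le\text{const}\,(1+a^2)$. Moreover,

$$H(ra,[r]^{2-\beta}b)=r^2H(a,b)\qquad(r\ne0).\tag{17}$$

We claim that $\inf_{b\in I}H(1,b)\le\kappa$. For $\alpha=1$, take $b=1$. For $\alpha=3$, we have $H(1,b)=1/(1+b)$ and $\kappa=1/2$, so we let $b\to1$.

For $1<\alpha<3$, take $d>0>d'$. Let $X$ equal $d$ and $d'$ with probabilities proportional to $|d'|^\beta$ and $d^\beta$, respectively. After rescaling, its values are $1$ and $-t$ with $0<t\le1$, and $(EX)^2/EX^2$ is the ratio in (9). Hence $E\{2X-X^2\}\le(EX)^2/EX^2\le\kappa$, which rearranges to

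$$\frac{2d-d^2-\kappa}{d^\beta}\le\frac{\kappa-2d'+d'^2}{|d'|^\beta}.$$

Choose $b_*$ between the supremum of the left side and the infimum of the right side. Then $H(1,b_*)\le\kappa$, proving the claim. By (17), we also have

$$2ad-d^2\le\kappa a^2+b_*[a]^{2-\beta}[d]^\beta\quad\text{for all real }a,d.\tag{18}$$

**Choice of a direction.** Fix $\eta>0$ and $b\in I$ with $H(1,b)<\kappa+\eta$. Let $n=N+1$, and define $r>0$ by $Nr^{3-\beta}=1$. Put

$$a=(1,r,\dots,r),\qquad v=\pm b\,(-1,r^{2-\beta},\dots,r^{2-\beta}),$$

with the upper sign for $\alpha<2$ and the lower sign for $\alpha>2$. Then $a\cdot v=0$, and (17) gives

$$\frac{\sum_iH(a_i,v_i)}{\|a\|^2}=\frac{H(1,\mp b)+r^{\beta-1}H(1,\pm b)}{1+r^{\beta-1}}.$$

As $N\to\infty$, the number $r^{\beta-1}$ tends to infinity for $\alpha<2$ and to zero for $\alpha>2$. In both cases the ratio tends to $H(1,b)$. Fix a large $N$ and rescale by (17). We obtain a unit vector $a$ and a vector $v\perp a$, with all $v_i\in I$, such that $\sum_iH(a_i,v_i)<\kappa+\eta$.

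**Choice of the signal.** Let $s=(t/M)a+y$, where $t$ is standard gaussian and $y$ is an independent standard gaussian vector in $a^\perp$. Then $\psi=-Mta-y$ and $J=M^2+n-1$.

Take smooth, compactly supported cutoffs $\chi(y)$ and $\zeta(t)$ with values in $[0,1]$. Let $\zeta$ be even and vanish near zero. Put

$$g(t)=[-t]^{2-\beta}\zeta(t),\qquad G(t)=e^{t^2/2}\int_{-\infty}^tg(u)e^{-u^2/2}du.$$

Since $g$ is odd, $G$ has compact support. Also $G'-tG=g$. Define $\Psi=p\,G(t)\chi(y)$ and

$$pm=M^{1-\beta}(v\,\partial_a\Psi-a\,\partial_v\Psi),$$

where $\partial_a$ and $\partial_v$ are directional derivatives. This field is smooth, compactly supported and divergence-free. Differentiation gives

$$M^{\beta-2}m=g\chi\,v-M^{-1}G\,\big(\partial_v\chi-(v\cdot y)\chi\big)\,a=g\chi\,v+O(1/M),$$

uniformly in $(t,y)$. For large $M$, its components lie in a fixed compact subset of $I$. By (16), (17) and dominated convergence,

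$$\limsup_{M\to\infty}\frac{C_\alpha}{J}\le\sum_iE\{t^2H(a_i,\zeta(t)\chi(y)v_i)\}.$$

As the cutoffs increase to one, the right side tends to $\sum_iH(a_i,v_i)<\kappa+\eta$. ∎

## E Proof of Theorem 3

The case $n=1$ is contained in Corollary 1. For $n=2$, we must make $W/J$ arbitrarily small.

A *laminate of finite order* is a probability measure on $2\times2$ matrices obtained from a point mass by finitely many splittings. Each splitting replaces an atom by two atoms whose difference has rank one, preserving mass and mean. We use the following standard result (Müller and Šverák, 2003, Lemma 3.2; Colombo and Tione, 2022, Lemma 4.3). If such a laminate has mean zero, there are uniformly Lipschitz maps from the unit square to $\mathbb R^2$, zero on the boundary, whose gradient distributions converge weakly to it.

Write $(a,b)$ for $\operatorname{diag}(a,b)$. Split the origin horizontally and then vertically into the four points $(\pm1,\pm9)$, with equal weights. Starting at $\rho=1$, apply the splittings

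$$(\rho,-9\rho^2)=\tfrac19(-3\rho,-9\rho^2)+\tfrac89(\tfrac32\rho,-9\rho^2),$$

$$(\tfrac32\rho,-9\rho^2)=\tfrac12(\tfrac32\rho,\tfrac94\rho^2)+\tfrac12(\tfrac32\rho,-\tfrac{81}4\rho^2).$$

Two of the three resulting atoms lie on the curve $b=[a]^2$. The third has the original form, with $\rho^2$ multiplied by $9/4$ and its weight by $4/9$. Repeat the operation on this atom.

Each round preserves the mean of $|[a]^2-b|$, which is $9$. Each round also leaves behind an atom $(-3\rho,-9\rho^2)$ that contributes $1/4$ to the mean of $a^2$. After $N$ rounds, the quoted result gives a compactly supported Lipschitz map $(\phi,v)$ with

$$\int\|\nabla\phi\|^2\ge N/5,\qquad\int\Big(\big|[\partial_1\phi]^2-\partial_2v\big|+\big|[\partial_2\phi]^2+\partial_1v\big|\Big)\le10.$$

The field $(\partial_2v,-\partial_1v)$ is divergence-free. It follows that

$$\frac{\sup_{|\partial_iw|\le1}\sum_i\int[\partial_i\phi]^2\partial_iw}{\int\|\nabla\phi\|^2}\le\frac{50}N.\tag{19}$$

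This ratio is continuous as a function of $\nabla\phi\in L^2\setminus\{0\}$. We can make $\phi$ smooth, positive and square integrable with an arbitrarily small change in $\nabla\phi$. To do so, first add

$$\|\phi\|_\infty\min\{1,\,2\log_+(R/\|x\|)/\log R\}.$$

For large $R$ this makes $\phi$ nonnegative, and the added function has Dirichlet integral $O(1/\log R)$. Then mollify, and add a small multiple of a gaussian density.

For $p=\phi^2/\int\phi^2$, the ratio in (19) is exactly $W/J$. Letting $N\to\infty$ and using (7) completes the proof. ∎

## F Proof of Theorem 4

Put $V=-\lambda^{-1}\log q$, which is continuous and bounded below. The penalty is $\sigma^\alpha V$. Comparison with $u=x$ in (3) gives

$$\frac1\alpha\sum_i|\hat s_i-x_i|^\alpha\le\sigma^\alpha\big(V(x)-V(\hat s)\big),\qquad V(\hat s)\le\sigma^{-\alpha}U(x)\le V(x).\tag{20}$$

Thus $\hat s-x=O(\sigma)$ and $\sigma^{-\alpha}U\to V$, both locally uniformly. For the upper bounds, consider a sequence $\sigma\to0$ along which the gain is bounded below.

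**Upper bound in (a).** By (4) and (20), $w_\sigma=O(\sigma^{2-\alpha})$ locally uniformly. For $\alpha=1$, the bounded gradients $\nabla w_\sigma$ therefore tend to zero weak-$*$ in $L^\infty$, and (14) gives the bound.

For $1<\alpha<2$, the gradients are locally bounded in $L^2$, by (5) and Lemma 1(b). So they tend weakly to zero on every compact $K$. By (18),

$$\int_Kp\,(2\psi\cdot D-\|D\|^2)\le\kappa J+b_*\int_Kp\,[\psi]^{2-\beta}\cdot\nabla w_\sigma=\kappa J+o(1).$$

Apply (2) and let $K$ grow.

**Equality in (a).** For each $j\ge1$, Lemma 2 with $w=0$ supplies a family $f^{(j)}_\varepsilon$ and a tolerance $\delta_j$ that guarantee a gain of at least $\kappa J-1/j$. Put $V_0(u)=\|u\|$ and $V_j=\sigma_j^{-\alpha}f^{(j)}_{\sigma_j^2}$.

For fixed $j$, we have $\|V_j\|_\infty=O(\sigma_j^\alpha)$. Since $\alpha<2$, we can choose $\sigma_j\le\min(\delta_j,1/j)$ recursively so that

$$\sigma_j^{2-\alpha}\operatorname{Lip}(V_0+\dots+V_{j-1})\le\delta_j,\qquad\|V_j\|_\infty\le2^{-j}\min_{1\le l<j}\delta_l\sigma_l^\alpha.$$

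The second condition is void for $j=1$. The sum $V=\sum_jV_j$ is continuous and differs from $\|u\|$ by a bounded function. So $q\propto e^{-\lambda V}$ is a bounded, positive probability density.

At $\sigma=\sigma_j$, its penalty is $f^{(j)}_\varepsilon+r$ up to a constant, where $r=\sigma_j^\alpha(V-V_j)$. The terms before $V_j$ contribute at most $\delta_j\varepsilon^\alpha\|u-x\|/\varepsilon$ to $|r(u)-r(x)|$. The later terms contribute at most $\delta_j\varepsilon^\alpha$. Thus (10) holds, and $\Gamma_{\sigma_j}(q)\ge\kappa J-1/j$.

**Part (b).** We may take the Hölder exponent $h$ in $(\alpha/2,1)$. By (20), $\|\hat s-x\|=O(\sigma^{\alpha/(\alpha-h)})=o(\sigma^2)$ locally uniformly. So $D\to0$ on every compact set, and (2) gives the claim.

**Part (c).** Suppose that the gain is bounded below along some sequence. By Lemma 1(b), $\int_K\|\hat s-x\|^2=O(\sigma^4)$. By (5),

$$|\partial_i(\sigma^{-\alpha}U)|=\sigma^{-\alpha}|\hat s_i-x_i|^{\alpha-1}.$$

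If $2<\alpha\le3$, the integral of this function over $K$ is $O(\sigma^{\alpha-2})$, by Hölder's inequality. If $\alpha>3$, it is $O(\sigma)$, because $\hat s-x=O(\sigma)$ on $K$. In either case, the limit $V$ has zero distributional gradient. Hence $q$ is constant, contrary to the assumption. ∎

## References

Chan, T. F. and Esedoglu, S. (2005). Aspects of total variation regularized $L^1$ function approximation. *SIAM J. on Applied Mathematics*, 65:1817–1837.

Colombo, M. and Tione, R. (2022). Non-classical solutions of the $p$-Laplace equation. arXiv:2201.07484.

Dacorogna, B. (2008). *Direct Methods in the Calculus of Variations*. Springer, 2nd edition.

Faraco, D. (2003). Milton's conjecture on the regularity of solutions to isotropic equations. *Annales de l'Institut Henri Poincaré C*, 20:889–909.

Gangbo, W. and McCann, R. J. (1996). The geometry of optimal transportation. *Acta Mathematica*, 177:113–161.

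Gribonval, R. (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. on Signal Processing*, 59:2405–2410.

Gribonval, R. and Nikolova, M. (2021). On Bayesian estimation and proximity operators. *Applied and Computational Harmonic Analysis*, 50:49–72.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. of Machine Learning Research*, 6:695–709.

Hyvärinen, A. (2006). Optimal approximation of signal priors. Manuscript of 27 October 2006. A later version appeared in *Neural Computation*, 20:3087–3110, 2008.

Liu, K. (2026). Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926.

Müller, S. and Šverák, V. (2003). Convex integration for Lipschitz mappings and counterexamples to regularity. *Annals of Mathematics*, 157:715–742.

Nikolova, M. (2002). Minimizers of cost-functions involving nonsmooth data-fidelity terms. Application to the processing of outliers. *SIAM J. on Numerical Analysis*, 40:965–994.

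Okudo, M. and Yano, K. (2023). Matching prior pairs connecting maximum a posteriori estimation and posterior expectation. arXiv:2312.09586.

Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics.
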